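# Ridge Regression with Frequent Directions: Short Proofs and a Corrected Bias Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

The main theorem of Dickens (2020) states that sketching ridge regression with Frequent Directions (FD) preserves bias, variance and mean-squared error (MSE) up to a constant factor. We derive the variance bound at full strength from a one-line identity. The same identity gives that paper's convergence theorems, with better rates under weaker hypotheses. The bias and MSE bounds cannot be proved as stated, because they are false: a $5\times3$ input violates them in either direction by an arbitrarily large factor. We recover all three bounds, with the original sketch size and constants, in two ways. One averages over an isotropic ground truth. The other allows any ground truth but modifies the estimator. These results also cover Robust Frequent Directions (RFD).

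## 1 Introduction

Given data $A\in\mathbb R^{n\times d}$, targets $y\in\mathbb R^n$ and $\gamma>0$, ridge regression minimizes
$$f(x)=\tfrac12\|Ax-y\|^2+\tfrac\gamma2\|x\|^2 .$$
The minimizer is $x^\star=H^{-1}A^\top y$, where $H=A^\top A+\gamma I$. Storing $H$ takes $d^2$ words. *Frequent Directions Ridge Regression* (FDRR) replaces it by an approximation $\hat H$ built from $O(m)$ rows and returns $\hat x=\hat H^{-1}A^\top y$ (Shi and Phillips, 2021).

Dickens (2020) makes two claims about this method. Let $\Delta_k=\|A-A_k\|_F^2$, where $A_k$ is a best rank-$k$ approximation of $A$. For $\theta\in(0,1)$, write $a\approx_\theta a'$ when $(1-\theta)a'\le a\le a'/(1-\theta)$.

1. **Statistical claim** (the main theorem, Theorems 2–4 there). Under a linear model, if $m=k+\Delta_k/((1-\sqrt{1-\theta})\gamma)$, then $x=\hat x$ satisfies
$$\|\mathrm{bias}(x)\|^2\approx_\theta\|\mathrm{bias}(x^\star)\|^2,\tag{B}$$
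$$\operatorname{tr}\mathrm{var}(x)\approx_\theta\operatorname{tr}\mathrm{var}(x^\star),\tag{V}$$
$$\mathrm{MSE}(x)\approx_\theta\mathrm{MSE}(x^\star).\tag{M}$$
2. **Optimization claim** (Theorems 5–6 there). Gradient steps preconditioned by $\hat H$ converge geometrically to $x^\star$.

### 1.1 Contributions

1. **Statistical results.** We prove (V) in a few lines (Theorem 2). We do not prove the whole main theorem as stated, since (B) and (M) are false (Theorem 3). For the same estimator, both hold on average over the ground truth, or with a larger sketch (Theorem 4).
2. **Optimization results.** We shorten and strengthen the convergence analysis (Theorem 5). We then show that one step from a suitable starting point satisfies (B), (V) and (M) for every ground truth (Theorem 6).

### 1.2 Related Work

| Estimator | Ground truth | (B) | (V) | (M) | Passes |
|---|---|---|---|---|---|
| $\hat x$ | arbitrary | false | holds | false | 1 |
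| $\hat x$ | isotropic average | holds | holds | holds | 1 |
| $\tilde x$ (sketched targets, FD only) | arbitrary | holds | upper bound | upper bound | 1 |
| $\bar x$ (one step from $\tilde x$) | arbitrary | holds | holds | holds | 2 |

*Table 1: Guarantees at the sketch size of Dickens (2020). Each method takes $O(ndm)$ time and $O(md)$ space.*

The only earlier arguments we know for (B), (V) and (M) are those of Dickens (2020). They use generalized Rayleigh quotients, matrix square roots and chains of Löwner inequalities. Three steps in that paper are invalid in general:

- The bias proof bounds $\|Mu\|/\|u\|$ by the eigenvalues of a nonsymmetric matrix $M$.
- The variance proof deduces $XA^\top AX\preceq YA^\top AY$ from $X\preceq Y$.
- The convergence proof equates the spectral norms of similar matrices.

The closest technique is that of Shi and Phillips (2021). Our Lemma 1 is their Lemma 1 in operator form, and we reprove it. They also bound bias and variance in the prediction norm, with factors that grow with $\|A\|^2/\gamma$. Theorem 4(ii) is the Euclidean analogue of their bias calculation. Kuzborskij et al. (2019) used the estimator $\hat x$ earlier, for linear bandits.

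Our modified estimator draws on two known ideas. Wang et al. (2017) observed, for random projections, that sketching the targets preserves bias while leaving them unsketched preserves variance. Rokhlin and Tygert (2008) start a preconditioned iteration from the solution of the sketched problem. The iteration itself is classical iterative refinement; see Pilanci and Wainwright (2016) for a sketched version.

**Our Approach.** We compare the estimators directly instead of comparing their covariance matrices. The sketched solution is the exact one multiplied by a fixed matrix near the identity, so the triangle inequality replaces the spectral analysis.

**Paper Outline.** Section 2 proves the identity. Sections 3 and 4 treat the two claims, with complete proofs of (V) and of convergence. The appendices contain the remaining proofs, including that of the FD guarantee.

## 2 Preliminaries and Notation

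Unmarked norms are Euclidean for vectors and spectral for matrices. We put $G=A^\top A$ and fix integers $0\le k<m$.

**Frequent Directions.** Both sketches return a matrix $B$ and a scalar $\rho\ge0$, with $\rho=0$ for FD. Put $\alpha'=1/(m-k)$ for FD and $\alpha'=1/(2(m-k))$ for RFD. Define
$$\hat H=B^\top B+(\gamma+\rho)I,\qquad E=H-\hat H,\qquad K=\hat H^{-1}E .$$

**Theorem 1** (Liberty, 2013; Ghashami et al., 2016; Luo et al., 2019). *We have $\|E\|\le\alpha'\Delta_k$. For FD, also $E\succeq0$.*

Appendix A gives the algorithm and the standard proof.

**Modelling Assumptions.** Throughout, we assume
$$\alpha'\Delta_k\le q\gamma,\qquad\text{where } q=1-\sqrt{1-\theta}\in(0,1).\tag{1}$$
The hypothesis of the statistical claim is the case of equality, for both sketches.

In the statistical setting, $y=Ax_0+\varepsilon$ with $\mathbb E\varepsilon=0$ and $\mathbb E\varepsilon\varepsilon^\top=\sigma^2I$, where $\sigma>0$. An estimator $x$ has
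$$\mathrm{bias}(x)=\mathbb Ex-x_0,\qquad \operatorname{tr}\mathrm{var}(x)=\mathbb E\|x-\mathbb Ex\|^2,\qquad \mathrm{MSE}(x)=\|\mathrm{bias}(x)\|^2+\operatorname{tr}\mathrm{var}(x).$$
Thus (B) and (V) together imply (M).

**The Identity.** All of our bounds use the following lemma.

**Lemma 1.** *We have $\hat H^{-1}H=I+K$ and $\|K\|\le\alpha'\Delta_k/(\gamma+\rho)\le q$.*

*Proof.* Use $H=\hat H+E$, the bound $\hat H\succeq(\gamma+\rho)I$, and Theorem 1. ∎

Since $(1-q)^2=1-\theta$ and $1+q\le1/(1-q)$, the triangle inequality gives, in any norm,
$$\|u-v\|\le q\|v\|\quad\Longrightarrow\quad\|u\|^2\approx_\theta\|v\|^2.\tag{2}$$

## 3 Statistical Properties of FDRR

### 3.1 Variance

By Lemma 1, $\hat x=\hat H^{-1}Hx^\star=(I+K)x^\star$. The matrix $K$ does not depend on the noise, so
$$\hat x-\mathbb E\hat x=(I+K)(x^\star-\mathbb Ex^\star).$$
By (2), $\|\hat x-\mathbb E\hat x\|^2\approx_\theta\|x^\star-\mathbb Ex^\star\|^2$ for every outcome of the noise. Taking expectations proves:

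**Theorem 2.** *For FD and RFD, $\hat x$ satisfies (V).*

The proof works for any noise with finite second moments, correlated or not. The appendix of Dickens (2020) states (V) with the lower constant $1-\theta$ raised to $1$. Our Appendix B.1 proves this refinement for FD and shows that it fails for RFD.

### 3.2 Bias and MSE

Put $R=\gamma I-E$, so that $\hat H=G+R$. Since $\mathbb E A^\top y=Gx_0$,
$$\mathrm{bias}(x^\star)=-\gamma H^{-1}x_0,\qquad \mathrm{bias}(\hat x)=-\hat H^{-1}Rx_0.\tag{3}$$
If $x_0$ points in a direction where $H$ is very large, the first vector is tiny. But $R$ can move part of $x_0$ into a direction where $\hat H$ is small, and then the second vector is not tiny. This happens on actual runs of the algorithm.

**Theorem 3.** *Fix $\theta\in(0,1)$, $\sigma>0$, $C>1$ and either sketch. Take $m=2$ and $k=1$. There are $A\in\mathbb R^{5\times3}$ of rank $3$ and $\gamma>0$, satisfying (1) with equality, such that the ratios*
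$$\frac{\|\mathrm{bias}(\hat x)\|^2}{\|\mathrm{bias}(x^\star)\|^2}\qquad\text{and}\qquad\frac{\mathrm{MSE}(\hat x)}{\mathrm{MSE}(x^\star)}$$
*both exceed $C$ for one choice of $x_0$, and are both below $1/C$ for another.*

The example needs a special direction for $x_0$ and a large value of $\|A\|^2/\gamma$. Averaging over the first, or paying for the second, restores the bounds.

**Theorem 4.** *For FD and RFD, $\hat x$ satisfies (B), (V) and (M) in each of the following cases.*

*(i) Both sides of each bound are averaged over a distribution of $x_0$ with $\mathbb Ex_0x_0^\top=\nu I$, for some $\nu>0$.*

*(ii) The vector $x_0$ is arbitrary and, in addition to (1), $\alpha'\Delta_k\le q\gamma^2/\|A\|^2$.*

Both theorems are proved in Appendix B.

## 4 Iterative Frequent Directions Ridge Regression

The iteration analysed by Dickens (2020) is
$$x^{(t+1)}=x^{(t)}-\hat H^{-1}\nabla f(x^{(t)}).$$
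Each step takes one pass over the data. Since $\nabla f(x)=Hx-A^\top y=H(x-x^\star)$, Lemma 1 gives
$$x^{(t+1)}-x^\star=-K\,(x^{(t)}-x^\star).\tag{4}$$
Taking norms proves:

**Theorem 5.** *For FD and RFD, if $x^{(0)}=0$, then $\|x^{(t)}-x^\star\|\le q^t\|x^\star\|$.*

To compare rates, put $b=\Delta_k/((m-k)\gamma)$. For FD we obtain rate $b$ whenever $b<1$, in place of $b/(1-b)$ for $b<1/2$. For RFD we obtain rate $b/2$ whenever $b<2$, in place of $b/(2-b)$ for $b<1$.

### 4.1 Restoring the Statistical Guarantees

FD acts on $A$ by row operations. Hence $B=SA$ for a matrix $S$ that depends only on $A$, and $\|S\|\le1$. Applying the same operations to the targets yields $Sy$ with $O(m)$ extra words (Appendix A). Define
$$\tilde x=\hat H^{-1}B^\top Sy,\qquad \bar x=\tilde x-\hat H^{-1}\nabla f(\tilde x).$$
Now $\mathbb EB^\top Sy=B^\top Bx_0$, so the matrix $R$ in (3) is replaced by a scalar:
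$$\mathrm{bias}(\tilde x)=-(\gamma+\rho)\hat H^{-1}x_0.\tag{5}$$
Lemma 1 therefore applies to the bias as well. Sketching the targets can discard some noise, and the step to $\bar x$ restores the lower bound on the variance.

**Theorem 6.** *For FD and RFD, and for every $x_0$, the two-pass estimator $\bar x$ satisfies (B), (V) and (M). For FD, the one-pass estimator $\tilde x$ already satisfies (B) and the upper bounds in (V) and (M).*

The proof is in Appendix C.

## 5 Conclusion

The variance and convergence guarantees for FDRR follow directly from $\hat H^{-1}H=I+K$. The bias and MSE guarantees fail for a fixed ground truth, because FDRR pairs a sketched covariance with unsketched targets. Sketching both and taking one refinement step gives all three statistical bounds at the original sketch size.

## Appendix A: Frequent Directions Properties

**The algorithm.** Start from $B=0\in\mathbb R^{2m\times d}$ and write each row of $A$ into a zero row of $B$. Whenever no zero row remains, *shrink* as follows:

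1. Compute an SVD $B=U\Sigma V^\top$ with $U$ square. Let $s_1\ge\dots\ge s_{2m}$ be the singular values, padded with zeros if necessary.
2. Put $\delta=s_m^2$ and $t_i=\sqrt{\max(1-\delta/s_i^2,0)}$, with $t_i=0$ if $s_i=0$.
3. Replace $B$ by $TB$, where $T=\mathrm{diag}(t_i)\,U^\top$.

A shrink turns each $s_i^2$ into $\max(s_i^2-\delta,0)$. Let $\tau$ be the sum of all the thresholds $\delta$. FD returns $\rho=0$, and RFD returns $\rho=\tau/2$.

**Proof of Theorem 1.** A shrink subtracts from $B^\top B$ a positive semidefinite matrix with eigenvalues $\min(s_i^2,\delta)$. This matrix has norm at most $\delta$ and trace at least $m\delta$. Summing, $D=G-B^\top B$ satisfies $0\preceq D\preceq\tau I$ and $\operatorname{tr}D\ge m\tau$.

Evaluate $\operatorname{tr}D$ in an orthonormal eigenbasis of $G$. Use $D\preceq\tau I$ on the top $k$ vectors and $D\preceq G$ on the others. This gives $m\tau\le k\tau+\Delta_k$, so $\tau\le\Delta_k/(m-k)$. For FD, $E=D$. For RFD, $E=D-\frac\tau2I$, which has norm at most $\tau/2$. ∎

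**Sketching the targets.** Keep a vector $z\in\mathbb R^{2m}$, initially zero. When row $i$ of $A$ is written into row $j$ of $B$, set $z_j=y_i$. At each shrink, replace $z$ by $Tz$.

The final vector is $z=Sy$ for a matrix $S$ determined by $A$. Every column of $A$ undergoes the same operations, so $B=SA$. An insertion increases $\|z\|^2$ by at most $y_i^2$, and $\|T\|\le1$. Hence $\|Sy\|\le\|y\|$ for all $y$.

## Appendix B: Statistical Perspectives

### B.1 The Lower Constant for the Variance

An estimator $x=Wy$ with $W$ fixed has $\operatorname{tr}\mathrm{var}(x)=\sigma^2\|W\|_F^2$. For FD we have $\hat H\preceq H$, so $Z=\hat H^{-1}-H^{-1}\succeq0$. Also $GH^{-1}=I-\gamma H^{-1}\succeq0$. A product of two positive semidefinite matrices has nonnegative trace, so
$$\|\hat H^{-1}A^\top\|_F^2-\|H^{-1}A^\top\|_F^2=2\operatorname{tr}(ZGH^{-1})+\|ZA^\top\|_F^2\ge0 .$$
Thus $\operatorname{tr}\mathrm{var}(\hat x)\ge\operatorname{tr}\mathrm{var}(x^\star)$ for FD.

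For RFD, take $m=2$ and let $A$ be two stacked copies of $I_{12}$. There are six shrinks. Each has $\delta=1$ and empties the buffer. Hence $\hat H=(\gamma+3)I$ while $H=(\gamma+2)I$, and $\hat x$ has strictly smaller variance than $x^\star$ for every $\gamma>0$.

### B.2 Proof of Theorem 3

For $L>0$, let
$$A=\begin{pmatrix}2&0&0\\0&2&0\\0&0&1\\0&0&1\\0&L&L\end{pmatrix},\qquad v=\begin{pmatrix}0\\1\\1\end{pmatrix},\qquad w=\begin{pmatrix}0\\1\\-1\end{pmatrix}.$$
The first four rows fill the buffer and have Gram matrix $\mathrm{diag}(4,4,2)$. The shrink has $\delta=4$ and empties the buffer, after which the last row is stored. So $B^\top B=L^2vv^\top$, with $\rho=0$ for FD and $\rho=2$ for RFD.

Since $G\succeq2I$, we have $\Delta_1\ge4$. Approximating $A$ by its last row gives $\Delta_1\le10$. Set $\gamma=\alpha'\Delta_1/q$, so that (1) is an equality, and put $g=\gamma+\rho$. For both sketches and all $L$,
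$$\gamma>2,\qquad 4<g\le10/q .$$
Moreover,
$$R=\mathrm{diag}(g-4,\,g-4,\,g-2),\qquad \hat H^{-1}v=\frac{v}{g+2L^2},\qquad \hat H^{-1}w=\frac wg .$$
Lemma 1 and (3) give $\gamma\hat H^{-1}x_0=-(I+K)\,\mathrm{bias}(x^\star)$. Therefore
$$\frac{\gamma\|\hat H^{-1}x_0\|}{1+q}\le\|\mathrm{bias}(x^\star)\|\le\frac{\gamma\|\hat H^{-1}x_0\|}{1-q}.\tag{6}$$

**The upper bound fails.** Take $x_0=v$. By (3), $w^\top\mathrm{bias}(\hat x)=-w^\top Rv/g=2/g$, so $\|\mathrm{bias}(\hat x)\|\ge\sqrt2/g$. With (6),
$$\frac{\|\mathrm{bias}(\hat x)\|}{\|\mathrm{bias}(x^\star)\|}\ge\frac{(1-q)(g+2L^2)}{g\gamma}\longrightarrow\infty\qquad(L\to\infty).$$

**The lower bound fails.** Take $x_0=R^{-1}v$. By (3), $\|\mathrm{bias}(\hat x)\|=\sqrt2/(g+2L^2)$. On the other hand,
$$w^\top\hat H^{-1}x_0=\frac1g\Big(\frac1{g-4}-\frac1{g-2}\Big)\ge\frac2{g^3}.$$
Since $\gamma>1+q$, (6) gives $\|\mathrm{bias}(x^\star)\|\ge\sqrt2/g^3$. The ratio of the two norms is therefore at most $g^3/(2L^2)$, which tends to $0$.

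**MSE.** Fix $L$ so large that the two ratios of squared biases are above $C$ and below $1/C$, respectively. Replacing $x_0$ by $sx_0$ multiplies the squared biases by $s^2$ and leaves the variances unchanged. As $s\to\infty$, each MSE ratio tends to the corresponding ratio of squared biases. ∎

### B.3 Proof of Theorem 4

By Theorem 2, it suffices to prove (B). Put
$$N=\hat H^{-1}R=I-\hat H^{-1}G,\qquad N_\star=\gamma H^{-1}=I-H^{-1}G .$$
The two biases are $-Nx_0$ and $-N_\star x_0$. By Lemma 1, $N_\star-N=KH^{-1}G$.

(i) The averaged squared biases are $\nu\|N\|_F^2$ and $\nu\|N_\star\|_F^2$. Let $h=\gamma\|\hat H^{-1}\|_F$. Then:

- $\|N_\star-N\|_F\le qh$, because $K=\hat H^{-1}E$, $\|E\|\le q\gamma$ and $\|H^{-1}G\|\le1$.
- $\|N\|_F\ge(1-q)h$, because $R\succeq(1-q)\gamma I$.
- $\|N_\star\|_F\ge h/(1+q)\ge(1-q)h$, because $\gamma\hat H^{-1}=(I+K)N_\star$.

So the larger of $\|N\|_F$ and $\|N_\star\|_F$ is at most $1+\frac q{1-q}=\frac1{1-q}$ times the smaller. Squaring gives (B).

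(ii) Since $G$ commutes with $H$, we have $N_\star-N=\gamma^{-1}KGN_\star$. The extra hypothesis gives $\|\gamma^{-1}KG\|\le\alpha'\Delta_k\|A\|^2/\gamma^2\le q$. Apply (2) to $Nx_0$ and $N_\star x_0$. ∎

## Appendix C: Proof of Theorem 6

By (4), for every $y$,
$$\bar x-x^\star=-K(\tilde x-x^\star).\tag{7}$$

**Bias.** Put $r=\rho/\gamma$ and $\beta=\mathrm{bias}(x^\star)$. By (5) and Lemma 1,
$$\mathrm{bias}(\tilde x)=(1+r)(I+K)\beta,\qquad \|K\|\le\frac q{1+r}.$$
Hence $\|\mathrm{bias}(\tilde x)-\beta\|\le(r+q)\|\beta\|$. For FD we have $r=0$, so (2) gives (B) for $\tilde x$. For either sketch, taking expectations in (7) gives
$$\|\mathrm{bias}(\bar x)-\beta\|\le\frac{q(r+q)}{1+r}\|\beta\|\le q\|\beta\|,$$
and (2) gives (B) for $\bar x$.

**Variance.** Write $x^\star=W_\star y$, $\tilde x=\tilde Wy$ and $\bar x=\bar Wy$. Since $B=SA$, Lemma 1 gives $\tilde W=(I+K)W_\star S^\top S$. Thus $\|\tilde W\|_F\le(1+q)\|W_\star\|_F$, which yields the upper bound in (V) for $\tilde x$.

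Let $u$ be an eigenvector of $S^\top S$, with eigenvalue $p\in[0,1]$. Then $\tilde Wu=p(I+K)W_\star u$, so by (7),
$$\|(\bar W-W_\star)u\|\le q\|(\tilde W-W_\star)u\|\le q(1-p+pq)\|W_\star u\|\le q\|W_\star u\|.$$
Summing squares over an orthonormal eigenbasis gives $\|\bar W-W_\star\|_F\le q\|W_\star\|_F$. By (2), $\bar x$ satisfies (V).

**MSE.** For each estimator, add the bounds on the squared bias and the variance. ∎
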